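\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\kt}{\mathrm{d}_{\mathrm{Kt}}}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\app}{$\bigstar$}

\title{Eliciting Kemeny Rankings with Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many sampled pairwise comparisons are needed to approximate a Kemeny ranking of $k$ alternatives in the Dueling Bandits model of George and Dimitrakakis. For arbitrary winning probabilities,
\[
\Theta\Big(k\log k\,\log\frac1{\eps\delta}+\frac{k+\log(1/\delta)}{\eps^2}\Big)
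\]
samples are necessary and sufficient to find, with probability $1-\delta$, a ranking whose Kemeny score is at most $1+\eps$ times the optimum. Their algorithm takes order $\eps^{-2}k^2\log(k/\delta)$ samples for the weaker guarantee of an additive error $\eps k^2$. The best earlier bound we know for relative error is $O(\eps^{-3}k\log^5k)$, proved for tournaments by Ailon, Begleiter and Ezra.

When the comparisons come from voters with strict rankings, the triangle inequality allows us to prune the elicitation. For constant $\delta$ and an unrestricted number of voters, the optimal sample complexity then drops to $\Theta(k\log k+k/\eps^2)$, with or without replacement. The upper bounds rest on a structural property of Kemeny's rule: from a ranking of score $W$ one can identify $O(W)$ pairs outside of which every Kemeny ranking agrees with it.
\end{abstract}

\section{Introduction}

A group that has to order a set of alternatives needs a rule for combining the opinions of its members. Kemeny's rule~\cite{Kem59} selects a ranking with the fewest pairwise disagreements with the voters. Its computational side is well understood: the problem is NP-hard~\cite{BTT89} and has a polynomial-time approximation scheme~\cite{KMS07}. Such algorithms start from the complete table of pairwise majorities. When there are many alternatives, filling in this table can be the main expense, since it has quadratically many entries and each answer takes a person's time. We ask how many answers are really needed. Below we state our contributions and place them among earlier results.

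\subsection{Contributions and Related Work}

George and Dimitrakakis~\cite{GD24} model elicitation as a Dueling Bandit problem. The $k$ alternatives are arms, and a sample is one random voter's comparison of two chosen arms. They give probably approximately correct (PAC) algorithms for an additive error $\rho$ in the Kemeny score. With replacement these take order $k^6\rho^{-2}\log(k/\delta)$ samples, because every winning probability is estimated. To avoid this, one has to know which pairs matter. Karpinski and Schudy~\cite{KS10} show that, starting from a ranking of score $W$, an optimal ranking moves each arm by at most $O(\sqrt W)$ plus twice the arm's own share of the score; see also Feige~\cite{Fei09}. This leaves order $k\sqrt W$ pairs undecided.\\
\textbf{Contribution 1:} In Section~\ref{sec:kemeny} we replace the global term $\sqrt W$ by a local one. Only $O(W)$ pairs stay undecided, and coarse information on the winning probabilities is enough to find them.

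\medskip
Better bounds than those of~\cite{GD24} can be found in work on learning to rank. Rankings have VC dimension $k-1$~\cite{RA11}, so $O(k^4\rho^{-2}(k+\log(1/\delta)))$ uniformly random comparisons achieve additive error $\rho$. A relative error is more demanding, as the optimal score may be far below $k^2$. For tournaments, where all winning probabilities are $0$ or $1$, Ailon~\cite{Ail12} obtains a $(1+\eps)$-approximation from $O(\eps^{-6}k\log^5k)$ queries. Ailon, Begleiter and Ezra~\cite{ABE14} reduce this to $O(\eps^{-3}k\log^5k)$, which is the best bound we are aware of. We take two ideas from this line of work: starting from QuickSort~\cite{ACN08,AM08}, and comparing each arm with opponents at geometrically growing distances.\\
\textbf{Contribution 2:} In Section~\ref{sec:pac} we give a $(1+\eps)$-approximation for every matrix of winning probabilities that takes $O(k\log k\log\frac1{\eps\delta}+\eps^{-2}(k+\log\frac1\delta))$ samples. It also applies without replacement.

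\medskip
Sorting gives a lower bound of $\Omega(k\log k)$. For randomly chosen pairs, a term $k/\eps^2$ appears in the minimax rate of noisy sorting found by Mao, Weed and Rigollet~\cite{MWR18}. Neither accounts for the product of logarithms above.\\
\textbf{Contribution 3:} In Section~\ref{sec:lower} we prove that our bound is optimal among adaptive algorithms, up to an absolute constant and simultaneously in $k$, $\eps$ and $\delta$. For constant $\delta$ we also determine the query complexity of approximating a minimum feedback arc set in a tournament.

\medskip
Voters with strict rankings induce a triangle inequality on the winning probabilities. In~\cite{GD24} it is used to shrink confidence intervals, and the benefit is assessed by experiments.\\
\textbf{Contribution 4:} In Section~\ref{sec:pruning} we show that for constant $\delta$ the triangle inequality lowers the optimal sample complexity to $\Theta(k\log k+k/\eps^2)$.

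\medskip
Our results concern the number of samples. As in~\cite{GD24,Ail12,ABE14}, the final ranking is obtained by solving an NP-hard problem on the collected data. Our constants are very large, and we have not tried to optimise them.

\section{Voting and Bandits}\label{sec:prelim}

There are $k\ge2$ arms, numbered by $[k]$. The set $\mathcal Q(k)$ consists of all $Q\in[0,1]^{k\times k}$ with $q_{ij}+q_{ji}=1$. A \emph{sample} of the pair $\{i,j\}$ has outcome $i\succ j$ with probability $q_{ij}$ and $j\succ i$ otherwise, independently of the past. We call $Q$ a \emph{tournament} if its off-diagonal entries lie in $\{0,1\}$. We call it a \emph{preference matrix}, and write $Q\in\mathcal P(k,n)$, if there are $n$ voters with strict rankings such that, for $i\ne j$, a fraction $q_{ij}$ of them prefers $i$ to $j$. A voter who prefers $l$ to $i$ prefers $l$ to $j$ or $j$ to $i$, so preference matrices satisfy~\cite[Lemma~1]{GD24}
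\begin{equation}\label{eq:triangle}
q_{li}\le q_{lj}+q_{ji}.
\end{equation}
The above model samples voters \emph{with replacement}, and it is our default. When sampling \emph{without replacement}, $n$ is known and each sample is answered by a uniformly random voter among those not yet asked about that pair.

A ranking is a bijection $\sigma:[k]\to[k]$ from arms to positions, and $i\succ_\sigma j$ means $\sigma(i)<\sigma(j)$. The Kendall-tau distance $\kt(\sigma,\tau)$ counts the pairs that $\sigma$ and $\tau$ order differently. The Kemeny score and its optimum are
\[
\KS(Q,\sigma)=\sum_{i\succ_\sigma j}q_{ji},\qquad \OPT=\min_\sigma\KS(Q,\sigma),
\]
and a \emph{Kemeny ranking} is any minimiser. The scores of a ranking and its reverse add up to $\binom k2$, so $\OPT\le k(k-1)/4$.

Throughout, $0<\eps\le1$ and $0<\delta\le1/10$. An adaptive, randomised algorithm is \emph{$(\eps,\delta)$-PAC} on a class of matrices if, for each $Q$ in the class, its output $\hat\tau$ satisfies $\KS(Q,\hat\tau)\le(1+\eps)\OPT$ with probability at least $1-\delta$. Its \emph{sample complexity} is the largest number of samples it can take. Asymptotic notation hides absolute constants only.

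We will use a standard consequence of the VC bound of~\cite{RA11}.\footnote{The symbol \app{} indicates that the proof is in the Supplementary Material.}

\begin{lemma}[\app]\label{le:vc}
There is an absolute constant $c$ with the following property. Take $t$ independent random outcomes of the form $i\succ j$, not necessarily identically distributed, and let $0<\eta<1$. With probability at least $1-\eta$, for every ranking $\sigma$ the number of outcomes that $\sigma$ contradicts is within $c\sqrt{t(k+\ln(1/\eta))}$ of its expectation.
\end{lemma}

\section{Kemeny's Rule}\label{sec:kemeny}

Suppose we knew how a Kemeny ranking orders all pairs outside a set $E$. By Lemma~\ref{le:vc}, $O(k/\eps^2)$ random samples from $E$ would then give additive error $\eps|E|$. For a relative error we therefore want $|E|=O(\OPT)$. We first find a rough ranking and then bound how far a Kemeny ranking can depart from it.

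\subsection{Kemeny Score of a Rough Ranking}

QuickSort gives a constant-factor approximation in expectation~\cite{ACN08,AM08}. A known selection rule turns this into a guarantee with high probability.

\begin{lemma}[\app]\label{le:rough}
For every $Q\in\mathcal Q(k)$, one can use $O(k\log k\log(1/\delta))$ samples to find a ranking $\pi$ that satisfies $\KS(Q,\pi)\le61\,\OPT$ with probability at least $1-\delta/4$.
\end{lemma}

Rename the arms so that $\pi$ is the identity. For arms $u<v$ define the \emph{backward weight} $w_{uv}=w_{vu}=q_{vu}$, and let $W=\sum_{u<v}w_{uv}=\KS(Q,\pi)$. Let $\Inv(\sigma)$ be the set of pairs that $\sigma$ orders differently from $\pi$. Then
\begin{equation}\label{eq:score}
\KS(Q,\sigma)=W+\sum_{\{u,v\}\in\Inv(\sigma)}(1-2w_{uv}).
\end{equation}

\subsection{Displacement of Arms in Kemeny Rankings}

We give each arm $u$ a \emph{budget} $\beta_u$, which is a non-negative integer. The budgets are \emph{valid} for $Q$ if
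\begin{equation}\label{eq:valid}
\sum_{v:\,0<|v-u|\le r}w_{uv}\le\beta_u+\frac r{1000}\qquad\text{for all }u\in[k]\text{ and }r\ge0 .
\end{equation}
Thus a budget need not cover thinly spread backward weight, which would be expensive to measure. From the budgets we compute, for each arm $z$, a load and a radius:
\[
\ell_z=|\{u\in[k]:|u-z|<3000\beta_u\}|,\qquad r_z=3\beta_z+600\,\ell_z .
\]

\begin{lemma}[\app]\label{le:local}
If the budgets are valid for $Q\in\mathcal Q(k)$, then every Kemeny ranking $\tau$ of $Q$ satisfies $|\tau(z)-z|\le r_z$ for all $z\in[k]$.
\end{lemma}

As in~\cite{KS10}, the proof bounds the displacement of an arm by the number of arms that cross its old and new positions. The new step is to show that many crossings near $z$ force a large load at $z$. Now let
\[
E(\beta)=\{\{u,v\}\subseteq[k]:0<|u-v|\le r_u+r_v\}.
\]

\begin{corollary}[\app]\label{cor:E}
We have $|E(\beta)|=O(\sum_u\beta_u)$. If the budgets are valid for $Q$, then $\Inv(\tau)\subseteq E(\beta)$ for every Kemeny ranking $\tau$ of $Q$.
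\end{corollary}

For instance, $\beta_u=\lfloor1000\sum_vw_{uv}\rfloor$ is valid and gives $|E(\beta)|=O(W)$. The next example shows that an arm can look correctly placed at all distances but one. It will also be the source of two lower bounds.

\begin{example}\label{ex:trap}
Let $d$ be a power of $8$ with $u+8d\le k$. The \emph{trap} $(u,d)$ consists of the $7d$ pairs $\{u,v\}$ with $u+d<v\le u+8d$. Different traps are disjoint. Suppose that one trap carries total backward weight $6d$ and that all other backward weights are zero. Then the identity has score $6d$. By~\eqref{eq:score}, moving $u$ directly behind $u+8d$ gives score $6d+8d-12d=2d$.
\end{example}

\section{PAC Algorithms for Kemeny Rankings with Relative Error}\label{sec:pac}

We now obtain budgets from samples. They will be valid for a matrix close to $Q$, which is enough. We treat the two sampling models in turn and then prove the matching lower bounds.

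\subsection{Sampling With Replacement}

Fix
\[
J=\lceil\log_2k\rceil,\qquad\theta=10^{-5},\qquad\lambda=\eps\delta/2000,
\]
and put $w_{uv}=0$ for integers $v\notin[k]$. For $0\le j<J$, arm $u$ owns a right and a left \emph{cell}
\[
C^\pm_{u,j}=\{u\pm d:d\in\mathbb Z,\ 2^j\le d<2^{j+1}\}.
\]
Cells with different owners are regarded as different. A cell $C$ of $u$ has \emph{density} $p(C)=|C|^{-1}\sum_{v\in C}w_{uv}$, and it is \emph{dense} if $p(C)\ge25\theta$. Each pair is seen once from either end, so
\begin{equation}\label{eq:mass}
\sum_C|C|\,p(C)=2W.
\end{equation}
For a set $M$ of cells, write $\|M\|=\sum_{C\in M}|C|$ for its total size.

A \emph{trial} of a cell $C$ of $u$ draws $v\in C$ uniformly. It succeeds if $v\in[k]$ and a new sample of $\{u,v\}$ contradicts $\pi$, which happens with probability $p(C)$. A \emph{test at level $\eta$} makes $s=\lceil4\theta^{-1}\ln(1/\eta)\rceil$ trials and \emph{flags} $C$ if at least $\theta s$ of them succeed.

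\begin{lemma}[\app]\label{le:test}
Test all cells at level $\eta\le1/2$. Each cell of density at least $2\theta$ is flagged with probability at least $1-\eta$. With probability at least $1-\eta$, the flagged cells have total size at most $32W/\theta$.
\end{lemma}

A \emph{marking} is a random set $M$ of cells such that, given $\pi$,
\begin{itemize}
\item[(M1)] each individual dense cell lies in $M$ with probability at least $1-\lambda$, and
\item[(M2)] $\|M\|\le500W/\theta^2$ with probability at least $1-\delta/4$.
\end{itemize}
Some dense cells may well stay unmarked. Tolerating this avoids a union bound over the cells, which would cost another factor $\log k$.

\begin{algorithm}[ht]
\caption{LocalKemenyEl$(\eps,\delta)$: Sampling with Replacement from $Q\in\mathcal Q(k)$}\label{alg:main}
\begin{algorithmic}
\STATE Find $\pi$ by Lemma~\ref{le:rough} and rename the arms so that $\pi$ is the identity \hfill $\rhd$ Rough Ranking
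\STATE Compute a marking $M$
\STATE $\beta_u\gets$ total size of the cells of $u$ in $M$, for all $u\in[k]$ \hfill $\rhd$ Budgets
\STATE $E\gets E(\beta)$; \textbf{if} $E=\emptyset$ \textbf{then return} $\pi$ \hfill $\rhd$ Undecided Pairs
\STATE $t\gets\lceil c_1\eps^{-2}(k+\ln(4/\delta))\rceil$ \hfill $\rhd$ Sample Size
\STATE Draw $t$ pairs independently and uniformly from $E$, and take one new sample for each draw
\STATE \textbf{return} a ranking $\hat\tau$ that contradicts the fewest of these $t$ outcomes, subject to $\Inv(\hat\tau)\subseteq E$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[\app]\label{pr:pac}
If $c_1$ is a sufficiently large absolute constant, then Algorithm~\ref{alg:main} with any marking returns a ranking of score at most $(1+\eps)\OPT$ with probability at least $1-\delta$.
\end{proposition}

By Lemma~\ref{le:test}, we obtain a marking by testing all $2kJ$ cells at level $\lambda$ and keeping the flagged ones. This takes $O(k\log k\log\frac1{\eps\delta})$ samples. Adding the samples of Lemma~\ref{le:rough} and the final $t$ samples gives our main upper bound.

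\begin{theorem}\label{th:upper}
With this marking, Algorithm~\ref{alg:main} is $(\eps,\delta)$-PAC on $\mathcal Q(k)$ and has sample complexity $O(m^*)$, where
\[
m^*=k\log k\,\log\frac1{\eps\delta}+\frac{k+\log(1/\delta)}{\eps^2}.
\]
\end{theorem}

For the additive objective of~\cite{GD24}, the algorithm adapts to the amount of disagreement without knowing it in advance.

\begin{corollary}[\app]\label{cor:additive}
Let $0<\rho\le\binom k2$ and $x=k(k-1)/\rho$. There is an algorithm that, for every $Q\in\mathcal Q(k)$ and with probability at least $1-\delta$, returns a ranking of score at most $\OPT+\rho$ after
\[
O\Big(k\log k\,\log\frac x\delta+\frac{\OPT^2}{\rho^2}\Big(k+\log\frac1\delta\Big)\Big)\quad\text{samples.}
\]
\end{corollary}

\subsection{Sampling Without Replacement}

If no voter may be asked the same question twice, we can reuse stored answers to imitate independent samples.

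\begin{proposition}[\app]\label{pr:without}
On $\mathcal P(k,n)$, any algorithm that samples with replacement can be simulated without replacement, with the same output distribution and no more samples. In particular, $O(\min\{m^*,nk^2\})$ samples without replacement suffice for an $(\eps,\delta)$-PAC algorithm.
\end{proposition}

\subsection{Lower Bounds}\label{sec:lower}

The second term of $m^*$ is needed even for additive error on preference matrices. The proof applies Assouad's method to noisy sorting instances, whose non-adaptive version is studied in~\cite{MWR18}.

\begin{lemma}[\app]\label{le:noise}
For $0<\rho\le k^2/200$ there is an integer $n_0\ge1$ such that the following holds for every positive multiple $n$ of $n_0$. An algorithm that finds a ranking of score at most $\OPT+\rho$ with probability at least $1-\delta$ for every $Q\in\mathcal P(k,n)$ has sample complexity $\Omega(k^4\rho^{-2}(k+\log(1/\delta)))$.
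\end{lemma}

The first term of $m^*$ comes from Example~\ref{ex:trap}. There are order $k\log k$ disjoint traps, and each must be ruled out separately.

\begin{lemma}[\app]\label{le:delta}
Every $(\eps,\delta)$-PAC algorithm on $\mathcal Q(k)$ has sample complexity $\Omega(k\log k\log(1/\delta))$.
\end{lemma}

For the dependence on $\eps$ we hide backward weight in many traps, in such a way that every scale contributes equally to the score. An algorithm may then overlook only an $O(\eps)$ fraction of this weight.

\begin{lemma}[\app]\label{le:eps}
There is an absolute constant $k_0$ such that, for $k\ge k_0$ and $1/\ln k\le\eps\le1/256$, every $(\eps,\delta)$-PAC algorithm on tournaments has sample complexity $\Omega(k\log k\log(1/\eps))$.
\end{lemma}

\begin{theorem}[\app]\label{th:lower}
For all $k\ge2$, $0<\eps\le1$ and $0<\delta\le1/10$, the optimal sample complexity of an $(\eps,\delta)$-PAC algorithm on $\mathcal Q(k)$ is $\Theta(m^*)$. On tournaments, for $\delta=1/20$, it is
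\[
\Theta\big(\min\{k^2,\ k\log k\log(2/\eps)+k/\eps^2\}\big).
\]
\end{theorem}

\subsection{Comparison}

The table lists the bounds for constant $\delta$. Since $\OPT\le k^2/4$, an error of $\eps\,\OPT$ is the stronger guarantee.

\begin{center}
\begin{tabular}{llll}
\hline
Method & Input & Error & Samples\\
\hline
George and Dimitrakakis~\cite{GD24} & $\mathcal Q(k)$ & $\eps k^2$ & $O(\eps^{-2}k^2\log k)$\\
Random pairs (Lemma~\ref{le:vc}, \cite{RA11}) & $\mathcal Q(k)$ & $\eps k^2$ & $O(\eps^{-2}k)$\\
Ailon~\cite{Ail12} & tournaments & $\eps\,\OPT$ & $O(\eps^{-6}k\log^5k)$\\
Ailon, Begleiter and Ezra~\cite{ABE14} & tournaments & $\eps\,\OPT$ & $O(\eps^{-3}k\log^5k)$\\
Theorems~\ref{th:upper} and~\ref{th:lower} & $\mathcal Q(k)$ & $\eps\,\OPT$ & $\Theta(k\log k\log\frac2\eps+\eps^{-2}k)$\\
\hline
\end{tabular}
\end{center}

The algorithm of~\cite{ABE14} fails with probability polynomially small in $k$. At that confidence our bound is $O(k\log^2k+k/\eps^2)$. Lemma~\ref{le:noise} shows that the second row is optimal for its own guarantee when $\eps\le1/200$. So once the term $k/\eps^2$ dominates, relative error costs only a constant factor more than additive error.

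\section{Pruning of Tests}\label{sec:pruning}

The matrix in Example~\ref{ex:trap} violates~\eqref{eq:triangle}. For a preference matrix, that inequality reads
\begin{equation}\label{eq:wtriangle}
w_{uz}\le w_{uv}+w_{vz}\qquad\text{whenever $v$ lies strictly between $u$ and $z$.}
\end{equation}
Suppose that $u$ has a dense far cell and a sparse near cell on the same side. Then many arms of the near cell must themselves carry backward weight at the far distance. Cheap tests of these arms, taken together, reveal this reliably. If instead no near cell is sparse, a binary search over the scales leads to the dense cell. In both cases most of the expensive tests can be dropped.

Algorithm~\ref{alg:prune} describes this for the right cells, writing $(u,j)$ for $C^+_{u,j}$. The left cells are handled in mirror image. A \emph{coarse} test has level $\delta/8$ and a \emph{fine} test has level $\lambda/J$. No cell gets a second fine test, and instructions about scales $j\ge J$ are ignored.

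\begin{algorithm}[ht]
\caption{PrunedMarking$(\eps,\delta)$: Marking the Right Cells of $Q\in\mathcal P(k,n)$}\label{alg:prune}
\begin{algorithmic}
\STATE $i_0\gets\min\{J,\lceil\log_2(8\theta^{-1}\ln(1/\lambda))\rceil\}$
\STATE Give every cell a coarse test, and let $X_j\gets\{u:(u,j)\text{ is flagged}\}$ \hfill $\rhd$ Coarse Stage
\FOR{$u\in[k]$ and $0\le j<J$}
\STATE \textbf{if} $|X_j\cap[u,u+r)|\ge\theta r/4$ for some integer $r\ge1$ \textbf{then} mark $(u,j)$ and $(u,j+1)$
\ENDFOR
\FOR{$u\in[k]$}
\STATE Give $(u,j)$ a fine test for all $j<i_0$ \hfill $\rhd$ Fine Stage
\STATE $a\gets i_0-1$, $b\gets J$
\WHILE{$b-a>1$}
\STATE $j\gets\lfloor(a+b)/2\rfloor$; give $(u,j)$ a fine test; \textbf{if} flagged \textbf{then} $a\gets j$ \textbf{else} $b\gets j$
\ENDWHILE
\STATE Give $(u,b+1)$ a fine test
\STATE For every $(u,j)$ flagged by a fine test, mark $(u,0),\dots,(u,j)$
\ENDFOR
\STATE \textbf{return} the marked cells
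\end{algorithmic}
\end{algorithm}

\begin{lemma}[\app]\label{le:prune}
If $Q$ satisfies~\eqref{eq:triangle}, then Algorithm~\ref{alg:prune} and its mirror image together compute a marking with $O(k\log k\log(1/\delta)+k/\eps^2)$ samples.
\end{lemma}

\begin{theorem}[\app]\label{th:pref}
Both with and without replacement, there is an $(\eps,\delta)$-PAC algorithm on $\mathcal P(k,n)$ with sample complexity
\[
O\Big(k\log k\,\log\frac1\delta+\frac{k+\log(1/\delta)}{\eps^2}\Big).
\]
For $\delta=1/20$ and in either model, the smallest sample complexity that suffices for every $n$ is $\Theta(k\log k+k/\eps^2)$.
\end{theorem}

For example, take $\eps$ of order $1/\sqrt{\log k}$ and $\delta=1/20$. Preference matrices then need $\Theta(k\log k)$ samples, whereas general matrices need $\Theta(k\log k\log\log k)$.

\section{Conclusion}

We determined, up to an absolute constant, the sample complexity of approximating the Kemeny score within a factor $1+\eps$ for arbitrary winning probabilities. A rough ranking and tests at geometric distances leave $O(\OPT)$ pairs undecided, and uniform sampling from these pairs completes the task. At constant confidence we also found the optimal rates for tournaments and for voters with strict rankings.

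Three questions remain open. For preference matrices, we do not know whether $k\log k\log(1/\delta)$ can be replaced by $k\log(k/\delta)$. For a small, fixed number of voters, we have not shown our bounds to be tight. Finally, we do not know whether the optimal number of samples can be attained in time polynomial in $k$ for each fixed $\eps$.

\clearpage
\appendix
\section*{Supplementary Material}

We use two Chernoff bounds. If $Y$ is a sum of independent $\{0,1\}$-valued variables with mean $\mu$, then $\Pr(Y\le\mu/2)\le e^{-\mu/8}$, and $\Pr(Y\ge a)\le(e\mu/a)^a$ for $a>\mu$.

\section{Additional Material for Section~\ref{sec:prelim}}

\subsection{Proof of Lemma~\ref{le:vc}}
\begin{proof}
View an outcome as an ordered pair of arms, and associate with each ranking the set of ordered pairs it contradicts. Any $k$ ordered pairs form a multigraph on $k$ vertices that contains a cycle, possibly of length two. If these pairs were shattered, some ranking would orient the cycle cyclically, which is impossible. So the family has VC dimension less than $k$.

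For a family $\mathcal F$ of VC dimension at most $k$, fixed points $y_1,\dots,y_t$ and independent uniform signs $\xi_i$, one has $\Ex\sup_{F\in\mathcal F}|\sum_i\xi_i\mathbf 1(y_i\in F)|=O(\sqrt{kt})$; see~\cite[Section~3]{BBL05}. Symmetrisation, which needs only independence, bounds the expected largest deviation by twice this quantity. Changing one outcome changes the largest deviation by at most $1$. By the bounded differences inequality, it exceeds its mean by more than $\sqrt{t\ln(1/\eta)/2}$ with probability at most $\eta$.
\end{proof}

\section{Additional Material for Section~\ref{sec:kemeny}}

\subsection{Proof of Lemma~\ref{le:rough}}
\begin{proof}
Ailon and Mohri~\cite{AM08} prove two facts about QuickSort with uniformly random pivots on an arbitrary tournament $T$. It makes $O(k\log k)$ comparisons in expectation, and its output $\sigma$ satisfies $\Ex\,\kt(\sigma,\tau)\le2\,\KS(T,\tau)$ for every ranking $\tau$.

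Let $\tau$ be a Kemeny ranking of $Q$, and run QuickSort with one sample per comparison. No pair is compared twice, so this amounts to running it on a random tournament $T$ whose pairs are oriented independently according to $Q$. As $\Ex\,\KS(T,\tau)=\OPT$, we get $\Ex\,\kt(\sigma,\tau)\le2\,\OPT$. Abort the run, with an arbitrary output, if it would exceed ten times the bound on the expected number of comparisons. Call an output \emph{good} if it is within distance $20\,\OPT$ of $\tau$. By two applications of Markov's inequality, this has probability at least $4/5$.

Make $R=\lceil6\ln(4/\delta)\rceil$ independent runs. By Hoeffding's inequality, more than half of the outputs are good except with probability $e^{-0.18R}\le\delta/4$. Following~\cite{HS16}, let $\pi$ be an output that minimises the radius of the smallest ball around it containing more than half of the outputs. For a good output this radius is at most $40\,\OPT$. So the ball around $\pi$ has at most this radius, and it contains a good output. Hence $\kt(\pi,\tau)\le60\,\OPT$ and $\KS(Q,\pi)\le\OPT+\kt(\pi,\tau)\le61\,\OPT$.
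\end{proof}

\subsection{Proof of Lemma~\ref{le:local}}
\begin{proof}
Write $D_u=|\tau(u)-u|$. For $y\in[k]$ define the number of crossings
\[
f(y)=|\{v:v\le y<\tau(v)\}|=|\{v:\tau(v)\le y<v\}|.
\]
The two counts agree because $\tau$ is a bijection.

\emph{Step 1: moving one arm.} We claim that every arm $u$ satisfies
\begin{equation}\label{eq:move}
\tfrac12D_u\le\beta_u+\tfrac1{1000}D_u+f(u)+f(\tau(u)).
\end{equation}
Put $y=\tau(u)$. There is nothing to prove if $y=u$.

Suppose $y>u$, and let $B$ consist of the $D_u$ arms in positions $u,\dots,y-1$ of $\tau$. Moving $u$ directly in front of $B$ cannot lower the score, so $\sum_{v\in B}q_{vu}\ge D_u/2$. The arms of $B$ with $u<v\le y$ have $q_{vu}=w_{uv}$, and by~\eqref{eq:valid} they contribute at most $\beta_u+D_u/1000$. At most $f(y)$ arms of $B$ have $v>y$. Of those with $v<u$, at most one has $\tau(v)=u$. The others are counted by $f(u)$, which also counts $u$ itself. So at most $f(u)$ arms of $B$ have $v<u$, and~\eqref{eq:move} follows.

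Suppose $y<u$, and let $B$ consist of the arms in positions $y+1,\dots,u$. Moving $u$ directly behind $B$ shows that $\sum_{v\in B}q_{uv}\ge D_u/2$. The arms with $y<v<u$ contribute at most $\beta_u+D_u/1000$. At most $f(y)$ arms of $B$ have $v\le y$, and at most $f(u)$ have $v>u$. Again~\eqref{eq:move} follows.

\emph{Step 2: a position with many crossings.} Fix $z$. Choose $y^*\in[k]$ to maximise $f(y)-|y-z|/8$, and put $F=f(y^*)$. This choice gives, for all $y\in[k]$,
\begin{equation}\label{eq:max}
f(y)\le F+\tfrac18|y-z|,\qquad f(y)\le F+\tfrac18|y-y^*|,\qquad|y^*-z|\le8F .
\end{equation}
Insert the first inequality into~\eqref{eq:move} for $u=z$. Since $\frac12-\frac1{1000}-\frac18>\frac13$, we obtain $D_z\le3\beta_z+6F$. It remains to show that $F\le100\,\ell_z$, and we may assume $F\ge1$.

Let $h_u$ be the distance from $y^*$ to the closed interval with ends $u$ and $\tau(u)$. Then $|u-y^*|+|\tau(u)-y^*|=D_u+2h_u$. So~\eqref{eq:move} and the second inequality in~\eqref{eq:max} give
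\begin{equation}\label{eq:D}
D_u\le3\beta_u+6F+\tfrac34h_u\qquad\text{for all }u .
\end{equation}
Define
\[
U=\{u:u\le y^*<\tau(u)\},\quad V=\{u:\tau(u)\le y^*<u\},\quad S=\{u:|\tau(u)-y^*|<7F\}.
\]
We have $|U|=|V|=F$ and $|S|\le14F$. Arms of $U\cup V$ have $h_u=0$, and arms of $S$ have $h_u\le7F$. Hence
\begin{equation}\label{eq:near}
|u-y^*|\le D_u+h_u\le3\beta_u+18.25F\qquad\text{for all }u\in S\cup U\cup V .
\end{equation}
Call an arm of $S\cup U\cup V$ \emph{heavy} if $\beta_u>F/100$, and \emph{light} otherwise.

\emph{Step 3: there are at least $F/100$ heavy arms.} Suppose there are fewer. By~\eqref{eq:D}, a light arm of $U\cup V$ satisfies $|\tau(u)-y^*|\le D_u<7F$, so it lies in $S$. Each pair with one arm in $U$ and one in $V$ belongs to $\Inv(\tau)$. Thus the set $I$ of pairs of $\Inv(\tau)$ inside $S$ has size at least $(0.99F)^2$. The arms of $S$ occupy consecutive positions of $\tau$, so sorting them in increasing order reverses exactly the pairs in $I$. This cannot lower the score, and~\eqref{eq:score} yields
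\[
\sum_{\{u,v\}\subseteq S}w_{uv}\ge\sum_{\{u,v\}\in I}w_{uv}\ge|I|/2>0.49F^2.
\]
We now bound the left side from above. Pairs containing a heavy arm contribute at most $14F\cdot F/100=0.14F^2$. By~\eqref{eq:near}, any two light arms satisfy $|u-v|\le38F$. By~\eqref{eq:valid}, pairs of light arms therefore contribute at most
\[
\tfrac12\cdot14F\cdot\Big(\frac F{100}+\frac{38F}{1000}\Big)=0.336F^2 .
\]
The total is at most $0.476F^2$, a contradiction.

Finally, by~\eqref{eq:max} and~\eqref{eq:near}, each heavy arm satisfies $|u-z|\le3\beta_u+26.25F<3000\beta_u$. It is thus counted by $\ell_z$, and $\ell_z\ge F/100$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:E}}
\begin{proof}
Arm $u$ is counted in at most $6000\beta_u$ loads, so $\sum_zr_z\le(3+600\cdot6000)\sum_u\beta_u$. Charge each pair of $E(\beta)$ to an end $u$ with the larger radius. The other end is within distance $2r_u$, so $|E(\beta)|\le4\sum_ur_u$. If $u<v$ and $\tau(u)>\tau(v)$, then $v-u<(\tau(u)-u)+(v-\tau(v))$. For valid budgets this is at most $r_u+r_v$ by Lemma~\ref{le:local}.
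\end{proof}

\section{Additional Material for Section~\ref{sec:pac}}

\subsection{Proof of Proposition~\ref{pr:pac}}
\begin{proof}
Call a cell \emph{missed} if it is dense and not in $M$. For the analysis, define $Q'\in\mathcal Q(k)$ through its backward weights. Put $w'_{uv}=0$ if $v$ lies in a missed cell of $u$ or $u$ lies in a missed cell of $v$, and put $w'_{uv}=w_{uv}$ otherwise. Let $\Lambda=\sum_{u<v}(w_{uv}-w'_{uv})$. By (M1) and~\eqref{eq:mass}, $\Ex[\Lambda\mid\pi]\le2\lambda W$. Lemma~\ref{le:rough}, (M2) and Markov's inequality show that, with probability at least $1-3\delta/4$,
\begin{equation}\label{eq:good}
W\le61\,\OPT,\qquad\sum_u\beta_u=\|M\|\le500W/\theta^2,\qquad\Lambda\le8\lambda W/\delta\le\tfrac\eps4\OPT .
\end{equation}
Assume this from now on. Corollary~\ref{cor:E} gives $|E|\le c_2\OPT$ for an absolute constant $c_2$.

The budgets are valid for $Q'$. Indeed, the marked cells of $u$ carry weight at most $\beta_u$. Under $Q'$ every unmarked cell has density below $25\theta$. The cells of $u$ that contain a point within distance $r$ of $u$ have $2^j\le r$, so their total size is at most $4r$. The unmarked ones among them thus carry weight at most $100\theta r=r/1000$.

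Let $\tau'$ be a Kemeny ranking of $Q'$. By Corollary~\ref{cor:E}, $\Inv(\tau')\subseteq E$. The scores of any ranking under $Q$ and $Q'$ differ by at most $\Lambda$, so $\KS(Q,\tau')\le\OPT+2\Lambda$. If $E$ is empty, then $\tau'=\pi$ and we are done.

Otherwise, condition on everything before the last $t$ draws. A ranking $\sigma$ with $\Inv(\sigma)\subseteq E$ contradicts each of the $t$ outcomes with probability
\[
\frac1{|E|}\Big(\KS(Q,\sigma)-\sum_{\{u,v\}\notin E}w_{uv}\Big).
\]
The subtracted sum does not depend on $\sigma$, and $\hat\tau$ contradicts no more outcomes than $\tau'$. By Lemma~\ref{le:vc}, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:final}
\KS(Q,\hat\tau)\le\OPT+2\Lambda+2c\,|E|\sqrt{\frac{k+\ln(4/\delta)}t}.
\end{equation}
For $c_1\ge(4cc_2)^2$, each of the two error terms is at most $\frac\eps2\OPT$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:additive}}
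\begin{proof}
Run the algorithm of Theorem~\ref{th:upper} with $\eps=1/x$, but take $t=\lceil(4c|E|/\rho)^2(k+\ln(4/\delta))\rceil$. As above, \eqref{eq:good} and~\eqref{eq:final} hold with probability at least $1-\delta$, the last term being absent if $E$ is empty. Each error term is at most $\rho/2$. The number of samples is as claimed because $|E|\le c_2\OPT$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:without}}
\begin{proof}
Suppose a sample is requested for a pair on which $s$ voters have already answered. With probability $s/n$, return one of their answers chosen uniformly. Otherwise ask a new voter. Given the past, the answer comes from each of the $n$ voters with probability $1/n$, as required. For the second claim, simulate the algorithm of Theorem~\ref{th:upper}, and note that no pair is asked about more than $n$ times.
\end{proof}

\subsection{Tools for the Lower Bounds}

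Fix an algorithm with sample complexity $m$. Let $P_Q$ be the law of its transcript and output under $Q$, and let $N_{ij}$ be the number of samples of $\{i,j\}$. Write $\mathrm{kl}$ for the relative entropy between Bernoulli distributions. The divergence decomposition~\cite[Lemma~15.1]{LS20} states that
\[
\mathrm{KL}(P_Q\|P_{Q'})=\sum_{i<j}\Ex_Q[N_{ij}]\,\mathrm{kl}(q_{ij},q'_{ij}).
\]
The Bretagnolle--Huber inequality~\cite[Theorem~14.2]{LS20} states that $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $A$. Suppose that no ranking is an acceptable output for both $Q$ and $Q'$, and that the algorithm fails with probability at most $\delta\le1/10$ on each. Then
\begin{equation}\label{eq:BH}
\sum_{i<j}\Ex_Q[N_{ij}]\,\mathrm{kl}(q_{ij},q'_{ij})\ge\ln\frac1{4\delta}\ge\frac13\ln\frac1\delta .
\end{equation}

We also use the \emph{sorting bound}. The $k!$ transitive tournaments lie in $\mathcal P(k,n)$ for every $n$ and have $\OPT=0$, so a PAC algorithm must identify them exactly. Once its random choices are fixed, it has at most $2^m$ possible outputs. Hence $2^m\ge(1-\delta)k!$ and $m=\Omega(k\log k)$, in both sampling models.

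\subsection{Proof of Lemma~\ref{le:noise}}
\begin{proof}
Choose a rational $\Delta\in[25\rho/k^2,50\rho/k^2]$, so that $\Delta\le1/4$, and let $n_0$ be the denominator of $\frac12+\Delta$. For a ranking $\tau$, let $Q^\tau\in\mathcal P(k,n)$ be the matrix obtained when a fraction $\frac12+\Delta$ of the voters holds $\tau$ and the rest hold its reverse. Then $\KS(Q^\tau,\sigma)=\OPT+2\Delta\,\kt(\sigma,\tau)$. An acceptable output is therefore within distance $k^2/50$ of $\tau$. Moreover,
\[
\mathrm{kl}(\tfrac12\pm\Delta,\tfrac12\mp\Delta)=2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2 .
\]
A ranking and its reverse are at distance $\binom k2>k^2/25$, so no output is acceptable for both. By~\eqref{eq:BH}, $m=\Omega(\Delta^{-2}\log(1/\delta))$.

Next, split the arms into sets $A$ and $B$ of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$, so that $|A||B|\ge k^2/5$. For $Z\subseteq A$, let $\tau_Z$ list first $Z$, then $B$, then $A\setminus Z$, each in increasing order. Write $P_Z$ and $\Ex_Z$ for the law and expectation under $Q^{\tau_Z}$. For $a\in A$, let $g_a$ be the fraction of $B$ that the output ranks below $a$. Put $e_{a,Z}=1-g_a$ if $a\in Z$, and $e_{a,Z}=g_a$ otherwise. Since $\kt(\hat\tau,\tau_Z)\ge|B|\sum_ae_{a,Z}$, an acceptable output has $\sum_ae_{a,Z}\le|A|/10$. Thus
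\[
\frac1{|A|}\sum_{a\in A}\Ex_Z\,e_{a,Z}\le\frac1{10}+\delta\le\frac15\qquad\text{for every }Z .
\]
Let $Z'=Z\triangle\{a\}$, and let $N_a$ count the samples involving $a$. The matrices for $Z$ and $Z'$ differ only on pairs containing $a$, and $e_{a,Z}+e_{a,Z'}=1$. By Pinsker's inequality,
\[
\Ex_Z\,e_{a,Z}+\Ex_{Z'}\,e_{a,Z'}\ge1-\mathrm{TV}(P_Z,P_{Z'})\ge1-\sqrt{8\Delta^2\,\Ex_ZN_a}.
\]
Average over $a$ and $Z$, using $\sum_aN_a\le2m$ and the concavity of the square root. This gives $\frac25\ge1-\sqrt{16\Delta^2m/|A|}$, so $m=\Omega(\Delta^{-2}k)$. The two bounds together prove the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{le:delta}}
\begin{proof}
Let $Q$ have all backward weights zero, so that only the identity is acceptable. Given a trap $(u,d)$, let $Q'$ have backward weight $6/7$ on each pair of the trap and zero elsewhere. By Example~\ref{ex:trap}, the identity has at least three times the optimal score under $Q'$, so it is not acceptable. Since $\mathrm{kl}(0,6/7)=\ln7$, inequality~\eqref{eq:BH} shows that under $Q$ the trap receives $\Omega(\log(1/\delta))$ samples in expectation.

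For $k\ge16$, the choices $u\le k/2$ and $1\le d\le k/16$ give $\Omega(k\log k)$ disjoint traps, and we sum over them. For $k<16$, apply the same argument with backward weight $6/7$ on the single pair $\{1,2\}$.
\end{proof}

\subsection{Proof of Lemma~\ref{le:eps}}
\begin{proof}
All $o(1)$ terms refer to $k\to\infty$ and are uniform in $\eps$. Let $s$ be the largest integer with $8^s\le1/(32\eps)$. Then $s\ge1$, $s=\Omega(\log(1/\eps))$ and $8^s\le\ln k$.

\emph{A random tournament.} Put $b=\lfloor k^{1/3}\rfloor$ and form $N=\lfloor k/b\rfloor$ disjoint blocks of $b$ consecutive arms. In each block, consider the traps $(u,d)$ for which $u$ is among the first $\lfloor b/2\rfloor$ arms of the block and $\sqrt b\le d\le b/16$. They lie inside the block, and their number is $G=\Theta(b\log b)$.

Independently in each block, make at most one trap \emph{active}, choosing $(u,d)$ with probability $1/(2Gd)$. A block has an active trap with probability at most $1/(2\sqrt b)\le1/2$. In an active trap, a uniformly random set of $6d$ of the $7d$ pairs gets backward weight $1$. All other backward weights are $0$.

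There is no backward weight outside the blocks, so $\OPT$ is the sum of the optimal scores of the blocks. The \emph{excess} $\KS(Q,\hat\tau)-\OPT$ is therefore at least the sum of the excesses of $\hat\tau$ within the blocks, each of which is non-negative. By Example~\ref{ex:trap}, each trap contributes at most $2d/(2Gd)=1/G$ to $\Ex\,\OPT$. So $\Ex\,\OPT\le N$, and $\OPT\le4N$ with probability at least $3/4$.

Consider a deterministic algorithm that takes at most $NGs/8$ samples. We show that its excess is at least $8\eps N$ with probability $1-o(1)$.

\emph{Quiet blocks.} Call a block \emph{quiet} if the algorithm took at most $Gs/2$ samples inside it and saw no backward pair there. At most $N/4$ blocks violate the first condition. By Markov's inequality, with probability $1-o(1)$ at most $N/4$ blocks have an active trap. So with probability $1-o(1)$ there are at least $N/2$ quiet blocks. Condition on any transcript with this property. It determines $\hat\tau$. The conditioning only prescribes the orientations of certain pairs, so the blocks remain independent.

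In a quiet block, the conditional probability of each possibility is at least its prior probability times the probability that it produces the observations in that block. In particular, no trap is active with conditional probability at least $1/2$. Furthermore, at least $G/2$ traps of the block received at most $s$ samples each. For large $k$ we have $s\le d/8$. So each of these traps $(u,d)$ is active with conditional probability at least
\[
\frac1{2Gd}\prod_{i=0}^{s-1}\frac{d-i}{7d-i}\ge\frac{8^{-s}}{2Gd}.
\]

\emph{The excess.} For each quiet block we define a variable $Y\in[0,b]$ that is at most the excess in that block.
\begin{itemize}
\item If $\hat\tau$ does not order the block increasingly, let $Y=1$ when no trap is active and $Y=0$ otherwise. Its conditional mean is at least $1/2$.
\item If $\hat\tau$ orders the block increasingly, let $Y=4d$ when a trap $(u,d)$ is active and $Y=0$ otherwise. This is at most the excess by Example~\ref{ex:trap}. Its conditional mean is at least $\frac G2\cdot\frac{4\cdot8^{-s}}{2G}=8^{-s}$.
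\end{itemize}
The sum of these independent variables has conditional mean $\mu\ge N8^{-s}/2$ and variance at most $b\mu$. By Chebyshev's inequality, it is below $\mu/2$ with probability at most $4b/\mu\le8b\ln k/N=o(1)$. Finally, $\mu/2\ge N8^{-s}/4\ge8\eps N$.

Hence the excess is larger than $\eps\,\OPT$ with probability at least $3/4-o(1)$. Averaging over random choices extends this to randomised algorithms. For large $k$, a PAC algorithm therefore needs more than $NGs/8=\Omega(k\log k\log(1/\eps))$ samples.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}
\begin{proof}
The upper bounds follow from Theorem~\ref{th:upper} and the fact that $\binom k2$ samples reveal a tournament. For the lower bounds we will use that
\begin{equation}\label{eq:dominated}
k\log k\log(2/\eps)=O(k/\eps^2)\qquad\text{if $k$ is bounded or $\eps<1/\ln k$.}
\end{equation}

\emph{General matrices.} If $\eps>1/256$, then $m^*=O(k\log k\log(1/\delta))$ and Lemma~\ref{le:delta} suffices. Let $\eps\le1/256$. A PAC algorithm has additive error at most $\rho=\eps k^2/4$, so Lemma~\ref{le:noise} gives the term $\eps^{-2}(k+\log(1/\delta))$. Lemma~\ref{le:delta} gives the term $k\log k\log(1/\delta)$. The term $k\log k\log(1/\eps)$ comes from Lemma~\ref{le:eps} when that lemma applies, and is covered by~\eqref{eq:dominated} otherwise.

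\emph{Tournaments.} If $k$ is bounded or $\eps>1/256$, the sorting bound suffices. So let $k$ be large and $\eps\le1/256$, and take an $(\eps,1/20)$-PAC algorithm on tournaments with sample complexity $m$. Given any $Q\in\mathcal Q(k)$, run it on a tournament $T$ drawn from $Q$, sampling each pair when it is first queried. By Lemma~\ref{le:vc} with $t=\binom k2$, with probability at least $19/20$ we have $|\KS(T,\sigma)-\KS(Q,\sigma)|=O(k^{3/2})$ for all $\sigma$. With probability at least $9/10$, the output thus has additive error at most $\rho=\eps k^2/4+O(k^{3/2})\le k^2/200$ for $Q$. Lemma~\ref{le:noise} gives
\[
m=\Omega\big(k/(\eps+k^{-1/2})^2\big)=\Omega(\min\{k^2,k/\eps^2\}).
\]
If $\eps<1/\ln k$, this is the claim by~\eqref{eq:dominated}. Otherwise, combine it with Lemma~\ref{le:eps}.
\end{proof}

\section{Additional Material for Section~\ref{sec:pruning}}

\subsection{Proof of Lemma~\ref{le:prune}}
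\begin{proof}
For the analysis, carry out a fine test of every cell in advance, and let the algorithm inspect only those it asks for. Inequality~\eqref{eq:wtriangle} is invariant under reflection, so we write out the argument for right cells. Let $p_{u,j}=p(C^+_{u,j})$.

\emph{Property (M1).} Fix a dense cell $(u,j)$. We distinguish two cases, which depend only on $Q$ and $\pi$.

\emph{Case 1: $p_{u,i}<2\theta$ for some $i$ with $i_0\le i\le j-2$.} Fix such an $i$. The dense cell contains an arm, so all elements of $C^+_{u,i}$ are arms. For $v\in C^+_{u,i}$ and $z\in C^+_{u,j}$ we have $2^{j-1}<z-v<2^{j+1}$, so $z\in C^+_{v,j-1}\cup C^+_{v,j}$. Inequality~\eqref{eq:wtriangle} holds trivially if $z>k$. Averaging it over $v$ and $z$ gives
\[
25\theta\le p_{u,j}\le p_{u,i}+2^{-i}\sum_{v\in C^+_{u,i}}(p_{v,j-1}+p_{v,j}).
\]
So for some $h\in\{j-1,j\}$, the average of $p_{v,h}$ over $v\in C^+_{u,i}$ is at least $4\theta$. As densities are at most $1$, at least $2\theta\cdot2^i$ of these arms have $p_{v,h}\ge2\theta$. By Lemma~\ref{le:test}, each of them lies in $X_h$ with probability at least $1/2$, independently of the others. Since $i_0<J$, we have $2^i\ge8\theta^{-1}\ln(1/\lambda)$. By the Chernoff bound, $|X_h\cap C^+_{u,i}|\ge\theta2^i/2$ except with probability $e^{-\theta2^i/8}\le\lambda$. In that event the condition of the coarse stage holds for $(u,h)$ with $r=2^{i+1}$, and $(u,j)$ is marked.

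\emph{Case 2: there is no such $i$.} By Lemma~\ref{le:test} and a union bound over at most $J$ cells, with probability at least $1-\lambda$ the fine tests flag $(u,j)$ and all $(u,i)$ with $i_0\le i\le j-2$. Assume this. If $j<i_0$, then $(u,j)$ is inspected and marked. Let $j\ge i_0$. The binary search ends with $b=a+1\ge i_0$, where $b=J$ or $(u,b)$ is not flagged. Therefore $b=j-1$ or $b>j$. If $b=j-1$, then $(u,j)$ is inspected after the search and marked. If $b>j$, then $a\ge j\ge i_0$, so $(u,a)$ was inspected and flagged. This also marks $(u,j)$.

\emph{Property (M2).} Let $X^*_j$ be the set of arms $u$ that satisfy the condition of the coarse stage at scale $j$. We use the covering argument behind the Hardy--Littlewood maximal inequality. Repeatedly take the smallest uncovered $u\in X_j^*$ and add an interval $[u,u+r)$ that witnesses the condition. The resulting intervals are disjoint and cover $X^*_j$, and $X_j$ fills at least a fraction $\theta/4$ of each. So $|X_j^*|\le4|X_j|/\theta$.

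The coarse stage thus marks cells of total size at most $\sum_j3\cdot2^j|X^*_j|$, which is at most $12/\theta$ times the total size flagged by coarse tests. The fine stage marks at most twice the total size flagged by fine tests. Apply Lemma~\ref{le:test} to each kind of test, for both sides together. With probability at least $1-\delta/8-\lambda/J\ge1-\delta/4$,
\[
\|M\|\le(12/\theta+2)\cdot32W/\theta\le500W/\theta^2 .
\]

\emph{Number of samples.} The coarse tests take $O(kJ\log(1/\delta))$ samples. Put $L=\ln(2J/\eps)$. A fine test takes $O(L+\log(1/\delta))$ samples, and each arm has $O(\min\{J,\ i_0+\log(2J)\})$ inspected fine tests. If $\ln(1/\delta)\ge L$, they take $O(J\log(1/\delta))$ samples per arm. Otherwise $i_0=O(L)$, and they take $O(L^2)=O(J+\eps^{-2})$ samples per arm.
\end{proof}

\subsection{Proof of Theorem~\ref{th:pref}}
\begin{proof}
The upper bound follows from Lemmas~\ref{le:rough} and~\ref{le:prune} and Propositions~\ref{pr:pac} and~\ref{pr:without}.

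For the lower bound, suppose that $m$ samples suffice for every $n$ with $\delta=1/20$. The sorting bound gives $m=\Omega(k\log k)$, which settles the case $\eps>1/50$. Otherwise put $\rho=\eps k^2/4\le k^2/200$. With replacement, Lemma~\ref{le:noise} gives $m=\Omega(k/\eps^2)$. Without replacement, take a multiple $n\ge20m^2$ of the number $n_0$ in that lemma. The two sampling models can be coupled so that they agree unless some voter is drawn twice for the same pair. This has probability at most $m^2/n\le1/20$. The algorithm for $\mathcal P(k,n)$ therefore also works with replacement, with failure probability at most $1/10$, and Lemma~\ref{le:noise} applies again.
\end{proof}

\end{document}
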